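# Dwell-Time Likelihoods Cannot Be Repaired, but Dwell Times Identify Attentional Drift Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The attentional drift diffusion model (aDDM) is often fitted after reducing each trial's eye movements to the total time spent on each option. The standard method of this kind, the time-averaged drift approximation (TADA), was recently shown to be inconsistent. This leaves open whether the fault lies with one formula or with the reduction itself. We answer the question for the two-boundary aDDM. First, we characterize the dwell-time statistics that have mean zero for every gaze schedule: on trials with a saccade, they are space-time harmonic functions of the response time and a single residual. Second, we deduce that TADA cannot be repaired. Any smooth dwell-time loss whose gradient is unbiased for every schedule must discard all trials with a saccade. Third, we prove that dwell times nevertheless identify all four model parameters, and we construct a root-$n$ consistent moment estimator. It remains valid under unknown feedback from the accumulated evidence to the gaze, where even the exact likelihood conditional on the fixations can report an attentional effect that does not exist.

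## 1. Introduction

**Drift diffusion models (DDMs)** explain a binary choice and its response time through a single latent process (Ratcliff, 1978). Evidence evolves as
$$dX(t)=\mu\,dt+dW(t),\qquad X(0)=x_0\in(-a,a),$$
where $W$ is a standard Brownian motion. A response occurs at $\tau=\inf\{t:|X(t)|=a\}$, and the choice is $C=X(\tau)/a\in\{-1,1\}$. For constant $\mu$, the **first passage time density (FPTD)** of $(\tau,C)$ is a rapidly convergent series (Navarro and Fuss, 2009).

When the drift follows the participant's gaze, every trial has its own FPTD. Many studies avoid computing it by keeping only the total time for which each option was viewed. Liu et al. (2026a) proved that the usual estimator of this kind is inconsistent in a one-boundary example, and found large biases in two-boundary simulations. They expected other constant-parameter approximations to be unreliable too, and recommended computing the exact likelihood from the full fixation sequence (Liu et al., 2026b).

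Two questions remain. Could a better approximation of the same kind be valid? And is the order of the fixations needed at all? In this paper we show that both answers are negative.

1. We find the unbiased estimating functions that ignore fixation order (Theorem 4.2).
2. We show that these functions cannot form the gradient of a loss, unless the loss discards every trial with a saccade (Theorem 4.5).
3. We show that the same functions, used as moment conditions, recover all parameters at rate $n^{-1/2}$, even when gaze responds to the latent evidence (Theorem 4.7).

## 2. Attentional Drift Diffusion Models

In the **attentional drift diffusion model (aDDM)** of Krajbich et al. (2010), the gaze $V(t)\in\{A,B\}$ selects the drift:
$$dX(t)=\mu_{V(t)}\,dt+dW(t),\qquad \mu_A=\kappa(r_A-\eta r_B),\quad \mu_B=\kappa(\eta r_A-r_B). \tag{1}$$
Here $r_A,r_B$ are known ratings, and $\eta$ discounts the option that is not being viewed. We use the parameter $\beta=(a,x_0,\kappa,\kappa\eta)$. If $r_A^2\ne r_B^2$, its last two coordinates are in linear bijection with $(\mu_A,\mu_B)$.

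We take $W$ to be a Brownian motion in a filtration $(\mathcal F_t)$. A **gaze process** is any progressively measurable $V$. It is **exogenous** if its whole path is $\mathcal F_0$-measurable, and it is a **schedule** if it is deterministic. A general gaze process may depend on the past of $X$. Such **feedback** appears in gaze-cascade and optimal-sampling accounts of choice (Shimojo et al., 2003; Callaway et al., 2021). A **saccade** is a change in $V$.

The baseline covariate $Z=(r_A,r_B,V(0))$ is $\mathcal F_0$-measurable and takes finitely many values. The **dwell times** are $T_v=\int_0^\tau \mathbf 1\{V(t)=v\}\,dt$, so $\tau=T_A+T_B$. We summarize a trial by $Z$ and
$$Y=(C,T_A,T_B,V(\tau)).$$
The first and last fixated options are therefore retained. The **residual**
$$R_\beta=aC-x_0-\mu_AT_A-\mu_BT_B \tag{2}$$
is computable from this summary and is linear in $\beta$. At the true parameter it equals $W(\tau)$.

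## 3. Dwell-Time Approximations

The **time-averaged drift approximation (TADA)** inserts $(\mu_AT_A+\mu_BT_B)/\tau$ into the constant-drift FPTD (Cavanagh et al., 2014; Lombardi and Hare, 2021). Up to terms that do not involve the drifts, its negative log-likelihood is $R_\beta^2/(2\tau)$. Related methods pass gaze proportions through a nonlinear link (Thomas et al., 2019) or a choice regression (Smith et al., 2019). We treat such criteria together.

The sample space of $Y$ has three parts: $T_A=0$, $T_B=0$, and $T_A,T_B>0$. A statistic $g(y)$ is **regular** if it is continuous on each part and, for some $K$,
$$|g(y)|\le K(\tau+1/\tau)^K. \tag{3}$$
A **dwell-time loss** is a function $\rho(\beta;z,y)$ whose gradient in $\beta$ is jointly continuous in $(\beta,y)$ on each part and satisfies (3) locally uniformly in $\beta$. No form is imposed. The loss may use effective drifts, effective boundaries, trial weights, correction terms or a smooth neural network.

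Several earlier ideas enter our analysis. The identities in Lemma 4.1 go back to Wald (1947), and Srivastava et al. (2017) use them to analyze multistage DDMs. Feltgen and Daunizeau (2021) fit DDMs through a trial-wise equation related to (2). Moment estimators for drifts that are constant within a trial appear in Wagenmakers et al. (2007), Li et al. (2024) and Echenique et al. (2026). That valid moment conditions may fail to integrate to a loss is known in elicitation theory (Osband, 1985; Dimitriadis et al., 2020). To our knowledge, the converse to Wald's identities in Theorem 4.2 is new, as are Theorems 4.5 and 4.7.

## 4. Mathematical Analysis

### 4.1 Preliminaries

We collect the standard facts used below. The first is proved in Appendix A.

**Lemma 4.1.** *Let $|\mu_A|,|\mu_B|\le M$. Every moment of $\tau+1/\tau$ is bounded, uniformly over gaze processes and locally uniformly in $\beta$. For every gaze process and every $|\lambda|>2M$,*
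$$\mathbb E[R_\beta\mid Z]=0,\qquad \mathbb E[R_\beta^2-\tau\mid Z]=0,\qquad \mathbb E[e^{\lambda R_\beta-\lambda^2\tau/2}\mid Z]=1. \tag{4}$$

Let $\mathbb E^v_x$ refer to the process started at $x$ with constant drift $\mu_v$, and put $P^v_r\phi(x)=\mathbb E_x^v[\phi(X(r));\tau>r]$. On $L^2=L^2(-a,a)$,
$$P_r^v\phi(x)=\sum_{k\ge1}e^{-\omega_{v,k}r}\,e^{-\mu_vx}e_k(x)\,\langle\phi,e^{\mu_v\cdot}e_k\rangle, \tag{5}$$
where
$$e_k(x)=a^{-1/2}\sin\frac{k\pi(x+a)}{2a},\qquad \omega_{v,k}=\frac{\mu_v^2}{2}+\frac{k^2\pi^2}{8a^2}.$$
The semigroups $P^v_r$ and their adjoints are strongly continuous and injective. Their generators
$$\mathcal L_v=\tfrac12\partial_x^2+\mu_v\partial_x,\qquad \mathcal L_v^*=\tfrac12\partial_x^2-\mu_v\partial_x$$
share the domain $\mathcal D=H^2\cap H_0^1\subset C^1[-a,a]$. As operators from $L^2$ to $\mathcal D$, both $P_r^v$ and $P_r^{v*}$ are real analytic in $r>0$. If $p\ge0$ is nonzero, (5) gives a constant $c>0$ such that
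$$e^{\omega_{v,1}r}P_r^{v*}p\to c\,q_v\ \text{ in }\mathcal D\quad(r\to\infty),\qquad q_v(x)=e^{\mu_vx}e_1(x). \tag{6}$$

A function $h(t,w)$ is **space-time harmonic** if $h_t+\frac12h_{ww}=0$. Such a function on an open set $O$ is smooth. For compact $O'\subset O$, the interior estimates for the heat equation (see Cannon, 1984) give
$$\sup_{O'}|\partial_w^kh|\le c^{k+1}k!\,\sup_O|h|,\qquad c=c(O',O). \tag{7}$$
In particular, $h$ is analytic in $w$. It need not be analytic in $t$.

### 4.2 Unbiased Dwell-Time Statistics

Fix a value of $Z$. The arguments are symmetric in the two labels, so assume $V(0)=A$.

For $\varepsilon\ge0$, let $\Gamma_\varepsilon$ be the set of schedules that start at $A$, make five or six saccades, and have all fixations longer than $\varepsilon$. The final fixation lasts forever. We allow $\varepsilon>0$ to show that the results do not rest on unrealistically short fixations.

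Let $Q_\varepsilon=(3\varepsilon,\infty)^2$, and let $\mathcal Y_\varepsilon$ be the set of summaries with $T=(T_A,T_B)\in Q_\varepsilon$. Thus $\mathcal Y_0$ consists of the trials with a saccade. Define
$$\Pi(T,x)=(T_A+T_B,\ x-x_0-\mu_AT_A-\mu_BT_B),\qquad \Omega_\varepsilon=\Pi\big(Q_\varepsilon\times(-a,a)\big).$$
The set $\Omega_\varepsilon$ is open and convex.

**Theorem 4.2.** *Let $\mu_A\ne\mu_B$, and let $g$ be regular.*

1. *If $\mathbb E\,g(Y)=0$ for every schedule in $\Gamma_\varepsilon$, there is a space-time harmonic $h$ on $\Omega_\varepsilon$ such that*
$$g(y)=h(\tau,R_\beta)\qquad\text{for all }y\in\mathcal Y_\varepsilon.$$
2. *If $g$ is continuous on the closed quadrant of dwell times, the following are equivalent.*
   - *(a) $\mathbb E\,g(Y)=0$ for every schedule in $\Gamma_0$.*
   - *(b) $g=h(\tau,R_\beta)$, where $h$ is continuous with polynomial growth on $\overline{\Omega}_0$, is space-time harmonic in $\Omega_0$, and has $h(0,0)=0$.*
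   - *(c) $\mathbb E\,g(Y)=0$ for every gaze process, with or without feedback.*

The proof needs two lemmas. For $p\in\mathcal D$, write $\partial p=(p'(a),-p'(-a))$. If $p$ is the density of the unabsorbed evidence, then $-\frac12\partial p$ lists the FPTDs at the two boundaries. The first lemma says that exchanging two fixations changes the odds of the two choices.

**Lemma 4.3.** *Let $\mu_A\neq\mu_B$, and let $p_0\in L^2$ be nonnegative and nonzero. The vectors*
$$\partial\big(P_t^{B*}P_s^{A*}p_0\big)\quad\text{and}\quad\partial\big(P_s^{A*}P_t^{B*}p_0\big)$$
*are linearly independent for a dense set of $(s,t)\in(0,\infty)^2$.*

*Proof of Lemma 4.3.* Their determinant is analytic in $(s,t)$, so it suffices to show that it is not identically zero. Suppose it is. Multiply by $e^{2\omega_{A,1}s}$ and let $s\to\infty$. By (6), $\det(\partial P_t^{B*}q_A,\partial q_A)=0$ for every $t$. Now multiply by $e^{\omega_{B,1}t}$ and let $t\to\infty$ to get $\det(\partial q_B,\partial q_A)=0$. This is impossible, because $\partial q_v=e_1'(a)\,(e^{\mu_va},e^{-\mu_va})$. ∎

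The second lemma says that, with the dwell times held fixed, the evidence densities produced by different schedules span a dense subspace of $L^2$.

**Lemma 4.4.** *Let $\mu_A\ne\mu_B$, $T\in Q_\varepsilon$ and $\phi\in L^2$. Suppose that*
$$\big(P^A_{s_1}P^B_{t_1}P^A_{s_2}P^B_{t_2}P^A_{s_3}P^B_{t_3}\phi\big)(x_0)=0 \tag{8}$$
*whenever all $s_i,t_i>\varepsilon$, $\sum s_i=T_A$ and $\sum t_i=T_B$. Then $\phi=0$.*

*Proof of Lemma 4.4.* By analyticity, (8) holds for all positive durations with these sums. By continuity, it also holds when some durations other than $s_1$ are zero.

Fix $s_0\in(0,T_A)$, and define the positive density $p_0$ by $\langle p_0,\psi\rangle=(P^A_{s_0}\psi)(x_0)$. Take $0<s<T_A-s_0$ and $0<t<T_B$. Let $p$ be either $P_t^{B*}P_s^{A*}p_0$ or $P_s^{A*}P_t^{B*}p_0$. For small $\delta\ge0$, put
$$u_\delta=P^A_{T_A-s_0-s-\delta}\,P^B_{T_B-t-\delta}\,\phi.$$
Both $\langle p,P^A_\delta P^B_\delta u_\delta\rangle$ and $\langle p,P^B_\delta P^A_\delta u_\delta\rangle$ have the form (8), once adjacent blocks with the same label are merged. Hence both vanish, and so does their difference:
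$$\big\langle(P_\delta^{A*}-1)p,(P^B_\delta-1)u_\delta\big\rangle-\big\langle(P_\delta^{B*}-1)p,(P^A_\delta-1)u_\delta\big\rangle=0.$$
As in the commutator argument of geometric control, divide by $\delta^2$ and let $\delta\to0$. Since $p\in\mathcal D$ and $u_\delta\to u:=u_0$ in $\mathcal D$,
$$
\begin{aligned}
0&=\langle\mathcal L_A^*p,\mathcal L_Bu\rangle-\langle\mathcal L_B^*p,\mathcal L_Au\rangle
=\frac{\mu_B-\mu_A}{2}\int_{-a}^a(p''u'+p'u'')\,dx\\
&=\frac{\mu_B-\mu_A}{2}\big[p'(a)u'(a)-p'(-a)u'(-a)\big].
\end{aligned}
$$
Thus $(u'(a),u'(-a))$ is orthogonal to $\partial p$ for both choices of $p$. Lemma 4.3 gives $u'(a)=0$ for a dense set of $(s,t)$, and continuity gives it for all of them.

Fix $t$ and set $\psi=P^B_{T_B-t}\phi$. We have shown that
$$(P_r^A\psi)'(a)=e^{-\mu_Aa}\sum_{k\ge1}e^{-\omega_{A,k}r}\,e_k'(a)\,\langle\psi,e^{\mu_A\cdot}e_k\rangle$$
vanishes on an interval of $r$, hence for all $r>0$. The exponents are distinct and every $e_k'(a)$ is nonzero. Letting $r\to\infty$ shows, one coefficient at a time, that $\psi=0$. Injectivity gives $\phi=0$. ∎

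*Proof of Theorem 4.2.* Let $U_v(T,x)$ be the expected final value of $g$ when the current dwell times are $T$, the evidence is $x$, and the gaze stays at $v$ from now on. For example,
$$U_A(T,x)=\sum_{c=\pm1}\int_{T_A}^\infty g(c,r,T_B,A)\,f^A_c(r-T_A,x)\,dr, \tag{9}$$
where $f_c^A(\cdot,x)$ is the FPTD at $ca$ for drift $\mu_A$ and starting point $x$.

This density solves $\partial_rf=\mathcal L_Af$. Locally uniformly in $x\in(-a,a)$, it and its derivatives vanish at $r=0$ and decay exponentially as $r\to\infty$. The same holds for $B$. Therefore
$$\partial_{T_v}U_v+\mathcal L_vU_v=0, \tag{10}$$
and the derivatives in (10) are jointly continuous. Also, $U_v(T,\cdot)$ is bounded, and $U_v(T,x)\to g(\pm1,T,v)$ as $x\to\pm a$.

Fix $T\in Q_\varepsilon$ and six fixations as in Lemma 4.4. Continue them with $A$ forever, or with $B$ forever. Both schedules lie in $\Gamma_\varepsilon$, and they agree until time $T_A+T_B$. Subtract the two equations $\mathbb E\,g=0$ and use the Markov property at that time. The result is (8) with $\phi=U_A(T,\cdot)-U_B(T,\cdot)$. By Lemma 4.4,
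$$U_A=U_B=:U\qquad\text{on }Q_\varepsilon\times(-a,a).$$

The function $U$ satisfies both equations (10), and their difference is
$$\big(\partial_{T_A}-\partial_{T_B}+(\mu_A-\mu_B)\partial_x\big)U=0.$$
The fibers of $\Pi$ in $Q_\varepsilon\times(-a,a)$ are segments in exactly this direction. Hence $U=h\circ\Pi$ for a function $h$ on $\Omega_\varepsilon$, and (10) becomes $h_t+\frac12h_{ww}=0$.

Because $x$ varies along each fiber, the points $\Pi(T,\pm a)$ with $T\in Q_\varepsilon$ also lie in $\Omega_\varepsilon$. Letting $x\to\pm a$ proves part 1.

For part 2, first let $h$ be as in (b), without the condition at the origin. Under any gaze process, $(t,W(t))\in\Omega_0$ for $0<t<\tau$. Itô's formula, Lemma 4.1 and dominated convergence give
$$\mathbb E\,h(\tau,W(\tau))=h(0,0). \tag{11}$$
So (b) implies (c), and (c) clearly implies (a).

Now assume (a). The functions $U_A$ and $U_B$ extend continuously, with polynomial growth, to $[0,\infty)^2\times[-a,a]$, where they still agree. Each fiber of $\Pi$ in this set is a point or the closure of an interior fiber. Since $\Pi$ is proper on this set, $h$ extends continuously to $\overline\Omega_0$, with polynomial growth. Finally, (11) and (a) force $h(0,0)=0$. ∎

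### 4.3 Inconsistency of Dwell-Time Losses

We keep $Z$ fixed and treat $a$ and $x_0$ as known. Only $\mu=(\mu_A,\mu_B)$ is to be estimated.

**Theorem 4.5.** *Let $\Theta\subset\mathbb R^2$ be open, and let $\rho(\mu;y)$ be a dwell-time loss such that*
$$\mathbb E_\mu\nabla\rho(\mu;Y)=0\qquad\text{for every }\mu\in\Theta\text{ and every schedule in }\Gamma_\varepsilon.$$
*Then, for each $\mu\in\Theta$, the gradient $\nabla\rho(\mu;y)$ is the same for all $y\in\mathcal Y_\varepsilon$. If $\varepsilon=0$, it is zero on every trial with a saccade.*

The proof compares two trials that have the same response time and residual but opposite choices.

*Proof of Theorem 4.5.* Use coordinates $\theta=(m,d)=(\mu_B,\mu_A-\mu_B)$. By continuity, it suffices to treat a point $\theta_0=(m_0,d_0)$ with $d_0\ne0$.

For $\theta$ near $\theta_0$, Theorem 4.2 represents $\nabla\rho(\theta;\cdot)$ by a pair $h_\theta=(h^m_\theta,h^d_\theta)$ of space-time harmonic functions on $\Omega_\varepsilon(\theta)$. Formula (9) shows that $h_\theta(t,w)$ is jointly continuous in $(\theta,t,w)$. By (7), so is $\partial_wh_\theta$.

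Fix $t>6\varepsilon$ and put $J=(3\varepsilon,t-3\varepsilon)$. For $c=\pm1$ and any real $s$, define
$$w_\theta(c,s)=ac-x_0-mt-d\,s.$$
For $s\in J$, this is the residual of a trial with $T=(s,t-s)$. Hence
$$h_\theta\big(t,w_\theta(c,s)\big)=\nabla\rho\big(\theta;(c,s,t-s,A)\big),\qquad s\in J. \tag{12}$$

*Step 1: continuation in the dwell time.* Choose $s_-\in J$ and set $s_+=s_-+2a/d_0$, so that
$$w_{\theta_0}(1,s_+)=w_{\theta_0}(-1,s_-).$$
The number $s_+$ may lie outside $J$. We claim that $\theta\mapsto h_\theta(t,w_\theta(1,s_+))$ is a gradient field near $\theta_0$ even so.

As $s$ moves from $s_-$ to $s_+$, the point $(t,w_{\theta_0}(1,s))$ traces a segment whose endpoints lie in $\Omega_\varepsilon(\theta_0)$. By convexity the whole segment does. There are therefore a disc $N$ around $\theta_0$ and a fixed neighborhood of the segment on which all $h_\theta$, $\theta\in N$, are defined and uniformly bounded. Shrink $N$ so that the corresponding segments for $\theta\in N$ stay in a compact subset of that neighborhood. For any closed polygon in $N$, (7) now shows that the line integral
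$$s\longmapsto\oint h_\theta\big(t,w_\theta(1,s)\big)\cdot d\theta$$
is analytic on an open interval containing $s_-$ and $s_+$. It vanishes near $s_-$ by (12), so it vanishes at $s_+$. This proves the claim.

Consequently there is $F\in C^1(N)$ with
$$\nabla F(\theta)=h_\theta\big(t,w_\theta(1,s_+)\big)-h_\theta\big(t,w_\theta(-1,s_-)\big).$$

*Step 2: the derivative in $m$.* The two residuals in the last display differ by $-(2a/d_0)(d-d_0)$. As $d\to d_0$, uniformly for $m$ near $m_0$,
$$\nabla F(m,d)=-\frac{2a}{d_0}(d-d_0)\Big[\partial_wh_{(m,d_0)}\big(t,w_{(m,d_0)}(-1,s_-)\big)+o(1)\Big]. \tag{13}$$
In particular, $F$ is constant on the line $d=d_0$. Integrating the second component of (13) in $d$ then gives
$$F(m_1,d)-F(m_0,d)=O\big((d-d_0)^2\big)$$
for $m_1$ near $m_0$. Compute the same difference from the first component, divide by $d-d_0$, and let $d\to d_0$. This yields
$$\int_{m_0}^{m_1}\partial_wh^m_{(m,d_0)}\big(t,w_{(m,d_0)}(-1,s_-)\big)\,dm=0.$$
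The integrand is continuous, so it vanishes at $m_0$.

Varying $s_-$ shows that $\partial_wh^m_{\theta_0}(t,\cdot)$ vanishes on an interval. By analyticity it vanishes on the whole time slice of $\Omega_\varepsilon$. This holds for every $t>6\varepsilon$, so the heat equation makes $h^m_{\theta_0}$ constant. The same argument applies at every $\theta$ near $\theta_0$.

*Step 3: the derivative in $d$.* Fix $y_0\in\mathcal Y_\varepsilon$. By Step 2, for $y\in\mathcal Y_\varepsilon$ the difference $\rho(\theta;y)-\rho(\theta;y_0)$ does not depend on $m$ near $\theta_0$. Neither does
$$H(y)=\partial_d\rho(m,d_0;y)-\partial_d\rho(m,d_0;y_0).$$
On trials with $C=1$ and last fixation $A$, use coordinates $t=\tau$ and $\xi=a-x_0-d_0T_A$. Up to an additive constant, $H(t,\xi)=h^d_{(m,d_0)}(t,\xi-mt)$. Therefore
$$H_t+mH_\xi+\tfrac12H_{\xi\xi}=0\qquad\text{for every }m\text{ near }m_0.$$
Subtracting two of these equations gives $H_\xi=0$. As in Step 2, $h^d_{\theta_0}$ is constant. This proves the first assertion.

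*Step 4: the case $\varepsilon=0$.* Let $\alpha$ be the common value of $\nabla\rho(\mu;\cdot)$ on $\mathcal Y_0$. For a schedule whose first saccade is at time $s$,
$$0=\alpha\,\mathbb P(\tau>s)+\mathbb E[\nabla\rho(\mu;Y);\tau\le s].$$
Let $s\to0$. By (3) and Lemma 4.1, $\alpha=0$. ∎

We now return to the full parameter $\beta$. A **design** is a joint law of $Z$ and an exogenous gaze path, and trials are independent and identically distributed.

**Corollary 4.6.** *Let $\rho$ be a dwell-time loss, and fix $z$ with $r_A^2\neq r_B^2$.*

1. *There is no nonempty open set of parameters on which, given $Z=z$, the true parameter uniquely minimizes the expected loss for every schedule in $\Gamma_0$.*
2. *Suppose the gradient of $\rho(\beta_0;z,y)$ in $(\kappa,\kappa\eta)$ is nonzero for some $y\in\mathcal Y_0$. Then every neighborhood of $\beta_0$ contains a nonempty open set of true parameters $\beta$ with the following property. For a set of designs that is open and dense in total variation, no sequence of stationary points of the sample loss converges in probability to $\beta$.*

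*Proof.* For part 1, suppose such a set exists. Fix $a,x_0$ and let $\mu$ range over a disc. The expected gradient vanishes at the truth, so by Theorem 4.5 only trials without a saccade contribute to differences in expected loss. Their contribution does not depend on the true $\mu_B$. Two different values of $\mu_B$ would then have the same minimizers, a contradiction.

For part 2, Theorem 4.5 gives a parameter $\beta_1$ arbitrarily near $\beta_0$ and a schedule $\gamma$ with nonzero expected gradient. This persists near $\beta_1$. To see this, realize all parameters with the same $W$. Almost surely, the path crosses the boundary immediately after $\tau$, and $\tau$ is not a saccade time. So $Y$ is almost surely continuous in $\beta$ at $\beta_1$ and stays in the same part of the sample space. Lemma 4.1 supplies uniform integrability.

For each such $\beta$, the expected gradient is a bounded affine function of the design, and it is nonzero at the point mass on $(z,\gamma)$. Its zero set is closed and meets each segment ending at that point mass at most once. The complement is therefore open and dense. On the complement, the uniform law of large numbers keeps the sample gradient away from zero on a fixed neighborhood of $\beta$. ∎

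Recalibration does not help. Suppose a surrogate has its own parameters, whose large-sample limit is an interior stationary point $\Phi(\beta)$, with $\Phi$ continuously differentiable and independent of the schedule. Then Theorem 4.5 applies to $\rho(\Phi(\beta);z,y)$.

The exception for trials without a saccade is necessary. For exogenous gaze and $x_0=0$, the choice on such a trial has conditional log-odds $2a\mu_{V(0)}$ given $\tau$. Logistic regression restricted to these trials therefore has an unbiased gradient in the drifts.

### 4.4 Consistent Estimation under Feedback

We next use (4) directly, without requiring it to be a gradient. Let the trials be independent and identically distributed. Let $\beta$ be an interior point of a compact convex set $\mathcal B\subset\{|x_0|<a\}$, and let $M$ bound the drifts over $\mathcal B$ and all ratings. We make two assumptions on the gaze.

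- **(A1)** There is an $\mathcal F_0$-measurable $L>0$ such that $V$ is constant on $[0,L)$.
- **(A2)** For some $z_*$ with $r_A^2\ne r_B^2$, we have $\mathbb P(Z=z_*,\,T_A>0,\,T_B>0)>0$.

The analyst need not know $L$. Assumption (A1) holds for any exogenous gaze whose first fixation has positive length, and for any feedback rule with a positive initial latency. It also holds when saccades occur at a bounded evidence-dependent rate, since these can be generated by thinning a Poisson clock included in $\mathcal F_0$. After time $L$, the gaze is unrestricted.

Let $\Lambda=\{\lambda:2M+1\le|\lambda|\le2M+2\}$. For $b\in\mathcal B$, define
$$\psi_b=\Big(R_b,\ R_b^2-\tau,\ \big(e^{\lambda R_b-\lambda^2\tau/2}-1\big)_{\lambda\in\Lambda}\Big)\in\mathbb R^2\times L^2(\Lambda)$$
and
$$\widehat\beta_n\in\operatorname*{argmin}_{b\in\mathcal B}\ \sum_z\Big\|\frac1n\sum_{i=1}^n\mathbf 1\{Z_i=z\}\,\psi_b(Z_i,Y_i)\Big\|^2. \tag{14}$$
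This is a moment estimator with a continuum of conditions, as in Carrasco and Florens (2000). It averages over trials before squaring, so it is not a sum of trial losses and Theorem 4.5 does not apply to it.

**Theorem 4.7.** *Under (A1) and (A2), $\beta$ is the only $b\in\mathcal B$ with $\mathbb E[\psi_b\mid Z]=0$. Moreover, $\widehat\beta_n\to\beta$ almost surely, and $\sqrt n(\widehat\beta_n-\beta)$ converges in law to a centered normal vector.*

No rank condition on the gaze is assumed. To prove the theorem, condition on $Z=z_*$ and assume by symmetry that $V(0)=A$. For $|\lambda|>2M$, define the probability measure
$$d\mathbb P_\lambda=e^{\lambda R_\beta-\lambda^2\tau/2}\,d\mathbb P.$$

**Lemma 4.8.** *As $\lambda\to\pm\infty$,*
$$(C,\ |\lambda|T_A,\ |\lambda|T_B)\to(\pm1,\ a\mp x_0,\ 0)$$
*in $\mathbb P_\lambda$-probability. For every $K>0$, $\mathbb E_\lambda e^{K|\lambda|\tau}\le e^{4aK}$ once $|\lambda|>2M+2K$.*

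*Proof of Lemma 4.8.* Take $\lambda>0$; the other case follows by reflection. By Girsanov's theorem, $W^\lambda(t)=W(t)-\lambda(t\wedge\tau)$ is a $\mathbb P_\lambda$-Brownian motion, and $\mathbb P_\lambda=\mathbb P$ on $\mathcal F_0$.

For $\lambda>2M+2K$, Itô's formula shows that $\exp\{-2KX(t\wedge\tau)+K\lambda(t\wedge\tau)\}$ is a positive supermartingale. This gives the exponential bound. In particular, $\mathbb E_\lambda W^\lambda(\tau)^2=\mathbb E_\lambda\tau\to0$, so
$$aC-x_0-\lambda\tau=\mu_AT_A+\mu_BT_B+W^\lambda(\tau)\to0$$
in probability. Since $\lambda\tau\ge0>-a-x_0$, it follows that $C\to1$ and $\lambda\tau\to a-x_0$.

Finally, $\mathbb P_\lambda(T_B>0)\le\mathbb P(L\le\delta)+\mathbb P_\lambda(\tau>\delta)$ for every $\delta>0$. Let $\lambda\to\infty$ and then $\delta\to0$. ∎

*Proof of Theorem 4.7.* By linearity we can write
$$R_b-R_\beta=\alpha_C-\Delta_AT_A-\Delta_BT_B. \tag{15}$$
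The linear map $b-\beta\mapsto(\alpha_1,\alpha_{-1},\Delta_A,\Delta_B)$ is injective because $r_A^2\ne r_B^2$.

*Uniqueness.* Suppose $\mathbb E\psi_b=0$, and let $a',x_0'$ be the first two coordinates of $b$. Since $|R_b|\le2a'+M\tau$, the function $\lambda\mapsto\mathbb E e^{\lambda R_b-\lambda^2\tau/2}$ is analytic on each of the rays $|\lambda|>2M$. It equals one on $\Lambda$, hence on both rays.

Let $\lambda\to+\infty$. On $\{C=-1\}$ the integrand is at most $e^{-\lambda(a'+x_0')}$, which tends to zero. On $\{C=1\}$ we use (15) and Lemma 4.8, whose exponential bound gives uniform integrability. We obtain
$$1+o(1)=e^{\lambda\alpha_1}\,\mathbb E_\lambda\big[e^{-\lambda(\Delta_AT_A+\Delta_BT_B)};\,C=1\big]
=e^{\lambda\alpha_1}\big(e^{-(a-x_0)\Delta_A}+o(1)\big).$$
This forces $\alpha_1=0$ and then $\Delta_A=0$. The limit $\lambda\to-\infty$ gives $\alpha_{-1}=0$ in the same way. The first moment condition now reads $\Delta_B\,\mathbb ET_B=0$, so $\Delta_B=0$ by (A2). Hence $b=\beta$.

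*Injectivity of the derivative.* Suppose the derivative of $b\mapsto\mathbb E\psi_b$ at $\beta$ vanishes in some direction. Let $\ell=\alpha_C-\Delta_AT_A-\Delta_BT_B$ be the derivative of $R_b$ in that direction. Then $\mathbb E\ell=0$, and $\mathbb E_\lambda\ell=0$ on $\Lambda$. By analyticity, the second equation holds on both rays.

Letting $\lambda\to\pm\infty$ gives $\alpha_{\pm1}=0$. Multiplying by $\lambda$ and letting $\lambda\to+\infty$ gives $(a-x_0)\Delta_A=0$. Then $\mathbb E\ell=0$ gives $\Delta_B=0$. So the direction is zero.

Consistency and asymptotic normality follow from these two properties by the standard argument in Appendix B. ∎

## 5. Analytical Examples

### 5.1 A Closed-Form Replacement for TADA

When the ratings and the first fixation vary, the first two identities in (4) can suffice. Put
$$S=(1,\ r_AT_A-r_BT_B,\ r_AT_B-r_BT_A)^\top,$$
so that $R_\beta=aC-(x_0,\kappa,\kappa\eta)\,S$. Choose an instrument $\zeta=\zeta(Z)\in\mathbb R^3$ for which $\mathbb E[\zeta S^\top]$ is invertible, and define
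$$\widehat c=\Big(\sum_i\zeta_iS_i^\top\Big)^{-1}\sum_i\zeta_iC_i,\qquad
\widehat a^{\,2}=\frac{\sum_i\tau_i}{\sum_i(C_i-S_i^\top\widehat c)^2},$$
$$\widehat x_0=\widehat a\,\widehat c_1,\qquad\widehat\kappa=\widehat a\,\widehat c_2,\qquad\widehat\eta=\widehat c_3/\widehat c_2 .$$
These are smooth functions of sample means, and by (4) they return the true values at the population means. If $\kappa\ne0$, they are therefore strongly consistent and asymptotically normal, with or without feedback. TADA's equations for the drift parameters have the same form, but their instruments are components of $S/\tau$, which depend on the outcome of the trial.

A suitable $\zeta$ exists exactly when the three components of $\mathbb E[S\mid Z]$ are linearly independent. It is enough to have one pair of unequal ratings, together with one tie $r_A=r_B\ne0$ at which both first fixations occur and give different means of $T_A-T_B$. Indeed,
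$$S_2+S_3=(r_A-r_B)\tau,\qquad S_2-S_3=(r_A+r_B)(T_A-T_B).$$
In any linear relation, the two tied cells force the coefficients of $1$ and $S_2-S_3$ to vanish. The unequal pair then removes the remaining coefficient.

### 5.2 Failure of the Exact Likelihood under Feedback

Take $x_0=0$ and $r_A=r_B=r>0$, with $a$ and $\kappa>0$ known. The drifts are $\pm\delta$, where $\delta=\kappa r(1-\eta)$. Suppose that attention has no effect, so $\delta=0$. The participant views $A$ until time $1$, and thereafter views the option favored by $\sigma=\operatorname{sign}X(1)$.

Consider the exact likelihood that treats the observed gaze as a fixed covariate. By Girsanov's theorem, its score at $\delta=0$ is $aC$ if $\tau\le1$. If $\tau>1$, it is
$$\overline X+\sigma(aC-\overline X),\qquad \overline X=\mathbb E[X(1)\mid\tau,C].$$
By symmetry, $a-C\overline X$ is a function $k(\tau)$ of $\tau$ alone, and it is strictly positive. Since $\mathbb EX(1\wedge\tau)=0$, the mean score is $\mathbb E[\sigma C\,k(\tau);\tau>1]$. Paths that return to zero after time $1$ contribute nothing, by reflection. On all other paths $\sigma C=1$. The mean score is therefore
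$$\mathbb E\big[k(\tau);\ \tau>1,\ X\text{ has no zero in }[1,\tau]\big]>0.$$

The score is continuous in $\delta$ and bounded by $3a+|\delta|\tau$. For large $n$, the log-likelihood is thus strictly increasing on a fixed neighborhood of zero. Its maximizer stays away from zero and reports a spurious attentional effect.

The first identity in (4) instead gives
$$\widehat\delta=\frac{a\sum_iC_i}{\sum_i(T_{A,i}-T_{B,i})}.$$
This converges to the true value $0$, because $\mathbb EC=0$ and $\mathbb E(T_A-T_B)=\mathbb E(1\wedge\tau)>0$. There is no conflict with Liu et al. (2026a, 2026b), whose simulated gaze is exogenous.

## 6. Conclusion

The inconsistency of TADA is shared by the whole class of smooth dwell-time losses. A change of effective drift, a normalization or a correction term cannot make such a loss valid for all gaze schedules, unless it discards the trials with a saccade. The dwell times themselves still determine the model. The valid estimating functions are space-time harmonic in the residual, and the continuous ones remain valid automatically when gaze follows the evidence. Within the aDDM, the effect of attention on choice can thus be estimated without modeling the effect of emerging preference on attention.

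These results concern constant boundaries, observed decision times, and drifts with no unobserved variation across trials. The impossibility theorem concerns joint estimation of both drifts. It does not cover procedures that also fit nuisance parameters describing the gaze distribution. We have not studied efficiency or finite-sample performance. When gaze is known to be exogenous, the exact likelihood remains the efficient choice. Otherwise, comparing it with the estimator of Section 5.1 provides a check on that assumption.

## Appendix A. Proof of Lemma 4.1

If $\tau>n$, each of the first $n$ unit increments of $W$ has absolute value at most $2a+M$. Hence $\mathbb P(\tau>n)\le q^n$, where $q=\mathbb P(|W(1)|\le2a+M)<1$.

Put $\delta=a-|x_0|$. If $Mt\le\delta/2$, the event $\tau\le t$ requires $\sup_{s\le t}|W(s)|\ge\delta/2$. Hence $\mathbb P(\tau\le t)\le2e^{-\delta^2/(8t)}$. Neither bound involves the gaze, and together they give the moment estimates.

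The first two identities in (4) follow by optional stopping of $W(t)$ and $W(t)^2-t$, since $\mathbb E\tau<\infty$ and $Z$ is $\mathcal F_0$-measurable. For $t\le\tau$ we have $|W(t)|\le2a+Mt$. If $|\lambda|>2M$, the martingale $e^{\lambda W(t)-\lambda^2t/2}$ stopped at $\tau$ is therefore bounded by $e^{2a|\lambda|}$. This gives the third identity. ∎

## Appendix B. Asymptotics of the Moment Estimator

Write the criterion in (14) as $\|\Psi_n(b)\|^2$, where $\Psi_n$ is a sample mean in a separable Hilbert space, and let $\Psi=\mathbb E\Psi_n$. The summands and their first two derivatives in $b$ are bounded on $\mathcal B$ by a constant times $(1+\tau)^2$. By Lemma 4.1 and the uniform strong law, $\Psi_n\to\Psi$ and $D\Psi_n\to D\Psi$ uniformly on $\mathcal B$, almost surely. The continuous function $\Psi$ vanishes only at $\beta$, so compactness gives $\widehat\beta_n\to\beta$.

Eventually $\widehat\beta_n$ is interior, and then $D\Psi_n(\widehat\beta_n)^*\Psi_n(\widehat\beta_n)=0$. We also have
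$$\Psi_n(\widehat\beta_n)=\Psi_n(\beta)+G_n(\widehat\beta_n-\beta),$$
where $G_n$ averages $D\Psi_n$ over the segment from $\beta$ to $\widehat\beta_n$. Thus $G_n\to G:=D\Psi(\beta)$. Section 4.4 shows that $G$ is injective, so the $4\times4$ matrix $G^*G$ is invertible. Since $\|\sqrt n\,\Psi_n(\beta)\|$ has bounded second moment,
$$\sqrt n(\widehat\beta_n-\beta)=-(G^*G)^{-1}G^*\sqrt n\,\Psi_n(\beta)+o_{\mathbb P}(1).$$
The leading term is a normalized sum of independent, identically distributed, centered vectors in $\mathbb R^4$ with finite variance. The central limit theorem completes the proof of Theorem 4.7. ∎
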